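\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Forward-backward stochastic Volterra equations: a sufficient maximum
principle without concavity in the state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider optimal control, under full
information, of a stochastic Volterra equation with jumps and a Volterra
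recursive utility. The control takes values in a compact convex set and acts
linearly on the drift, through the same kernel as the Brownian noise. The
coefficients are deterministic and satisfy boundedness and smoothness
conditions. The generator does not depend on the martingale integrands, is
nondecreasing in the utility, is concave in utility and control, and is
strongly concave in the control. Nothing is assumed concave in the state. We
prove that on every horizon exactly one control satisfies the maximum
principle, that it is optimal, and that the loss of any control is comparable
to its Hamiltonian gap. The same condition on the kernels gives global
existence and uniqueness for forward-backward Volterra systems with bounded
Lipschitz data, coupled through the drift. For scalar, state independent $C^1$
kernels with nondegenerate noise, we show that the condition is also necessary
for these conclusions to hold for all data. We apply the results to a
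consumption problem with S-shaped bequest utility.

\section{Introduction}

Does the maximum principle for a stochastic system with memory have a solution,
and is such a solution optimal? We study these two questions for
forward-backward stochastic Volterra equations (FBSVE) which are not concave in
the state. To see what is at stake, take a cash flow
\begin{equation}\label{cash}
X(t)=\xi+\int_0^t(\alpha(t,s)X(s)-c(s))ds+\int_0^t\beta(t,s)dB(s)
+\int_0^t\!\int_{\R_0}\pi(t,s,e)\tilde N(ds,de),
\end{equation}
where $c$ is a consumption rate, $B$ is a Brownian motion and
$\tilde N(ds,de)=N(ds,de)-\nu(de)ds$ is an independent compensated Poisson
random measure. The consumer maximises $Y(0)$, where
\begin{equation}\label{util}
Y(t)=\E\Big[\delta(T-t)\varphi(X(T))
+\int_t^T\delta(s-t)\{\ln c(s)+\phi(Y(s))\}ds\,\Big|\,\cF_t\Big].
\end{equation}
This is a recursive utility in the spirit of \cite{DE}, with a general discount
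function $\delta$.

Suppose that the bequest utility $\varphi$ is S-shaped. Without noise, the
first order condition can then have several solutions, not all of them optimal.
We shall see that if $\beta$ is a nonzero constant, however small, it has
exactly one, which is optimal. The reason is that $c(s)ds$ and $dB(s)$ are then
remembered in the same way. Nondegeneracy of the noise is not enough: if
$\beta(t,s)$ is smooth and depends on $t$, there are smooth criteria for which
the maximum principle has non-optimal solutions.

Our results are the following. In the first two, the control or the coupling
enters the forward equation only through a term
$\sigma(t,s,X(s))(dB(s)+v(s)ds)$, and the forward coefficients satisfy
assumption (H.1) below. This assumption covers smooth kernels with state
dependent jumps, and fractional kernels of any Hurst index in $(0,\frac12]$ with
additive jumps. It requires the noise coefficients to be bounded in the state.
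\begin{itemize}
\item Theorem \ref{main}. Under the assumptions on the control and the
generator listed in the abstract, the system of state and adjoint equations has
a unique solution on every horizon, on the given probability space. It yields
the optimal control. The loss of an arbitrary control is bounded above and below
by constant multiples of its Hamiltonian gap.
\item Theorem \ref{wp}. Multidimensional FBSVE with bounded Lipschitz data and
coupling $v=h(s,X,Y)$ are uniquely solvable on every horizon. Here the generator
may depend on the martingale integrands, and no monotonicity or concavity is
needed.
\item Theorem \ref{conv} and Corollary \ref{dich}. For scalar, state independent
$C^1$ kernels with nondegenerate noise, and for power kernels, the maximum
principle is sufficient for all criteria in a smooth class \emph{if and only if}
control and noise have the same kernel, up to a factor depending on $s$.
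\end{itemize}
Examples show that none of full information, concavity in the utility and strong
concavity in the control can simply be deleted from the first result. We do not
treat controlled diffusion or jump coefficients.

Necessary conditions for Volterra control problems are well developed; see
\cite{AO}, \cite{Ha}, \cite{SWY}, \cite{WY} and \cite{WZ}. Optimal controls in
the weak formulation are constructed in \cite{CPS}. Our starting point is the
paper of Agram, {\O}ksendal and Yakhlef \cite{AOY}. Its sufficient maximum
principle assumes concavity in all variables, and it leaves the solvability of
the forward-backward system open.

The results closest to ours concern Markov diffusions. There uniform ellipticity
gives global solvability by PDE methods (\cite{MPY}, \cite{De}). When these
theorems apply to the Hamiltonian system and an optimal control exists,
uniqueness makes the maximum principle sufficient. Theorem \ref{conv} shows that
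ellipticity loses this property in the presence of memory. Our condition on the
kernels is the structure condition of \cite{FT}. It was used in \cite{BCM} to
construct optimal feedbacks for Volterra equations with completely monotone
kernels and an additive cost.

Several ingredients of the proofs are classical. They are the convexity of the
set of Girsanov densities \cite{Be}, the decoupling of forward-backward
equations by a change of measure (\cite{AM}, \cite{CN}), and Bismut's derivation
of representation formulas by shifting the noise \cite{Bi}. Adjoint processes
are written with Malliavin derivatives in \cite{MOZ} and \cite{AO}. The idea
that small shocks remove self-fulfilling solutions appears in \cite{FP}. The
additional difficulty here is that a Volterra utility is not time consistent. It
produces a forward adjoint equation, and no change of measure decouples that
equation.

\section{Maximum principle for FBSVE without concavity in the state}

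We work on the canonical space of a $d$-dimensional Brownian motion $B$ and an
independent Poisson random measure $N$, with the augmented filtration
$\{\cF_t\}$. We write $\E_t=\E[\,\cdot\,|\cF_t]$. Processes are taken in
predictable versions, jointly measurable in any parameters. Products of vectors
and matrices are written as in dimension one. Facts on changes of measure and on
the forward equation are collected in the Appendix.

Consider the equation in $\R^n$
\begin{equation}\label{X}
\begin{split}
X(t)=\xi(t)&+\int_0^t b(t,s,X(s))ds
+\int_0^t\sigma(t,s,X(s))\big(dB(s)+v(s)ds\big)\\
&+\int_0^t\!\int_{\R_0}\theta(t,s,X(s),e)\tilde N(ds,de).
\end{split}
\end{equation}
Let $\mathbb U\subset\R^m$ be compact and convex, and let $\mathcal U$ be the
set of predictable $\mathbb U$-valued processes. The state controlled by
$u\in\mathcal U$ is the solution of \eqref{X} with
\[
v(s)=\rho(s,X(s))u(s).
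\]
The utility is the real valued solution of the backward Volterra equation
\begin{equation}\label{Y}
Y(t)=\E_t\Big[\eta(t,X(T))+\int_t^T g(t,s,X(s),Y(s),u(s))ds\Big],
\end{equation}
and we maximise $J(u):=Y(0)$. We assume no continuity of $g$ and $\eta$ in $t$.
Hence $g(0,\cdot)$ and $\eta(0,\cdot)$ can be chosen separately, and functionals
$\E[\int_0^Tf(s,X,Y,u)ds+\varphi(X(T))]$ are included.

Fix $L,\kappa>0$, $\gamma\in[0,\frac12)$ and
$\ell\in L^2(\nu)\cap L^\infty(\nu)$. Put $k(t)=t^{-\gamma}$ and
$\bar k(t)=k(T-t)$.

\medskip\noindent\textbf{Assumptions.} All coefficients are deterministic and
Borel measurable.
\begin{itemize}
\item[(H.1)] We have $|\xi|\le L$. The functions $b(t,s,0)$, $\sigma$, $b_x$,
$\sigma_x$ and the Lipschitz constants in $x$ of $b_x,\sigma_x$ are bounded by
$Lk(t-s)$. The functions $\theta,\theta_x$ and the Lipschitz constant in $x$ of
$\theta_x$ are bounded by $\ell(e)$. Moreover, either (a) $\theta$ does not
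depend on $x$, or (b) $\gamma=0$ and $b,\sigma,\theta$ are $C^1$ in $t$, with
$t$-derivatives satisfying the same bounds.
\item[(H.2)] The functions $\rho$, $\eta(t,0)$ and $g(t,s,0,0,u)$ are bounded by
$L$. The first derivatives of $\rho,\eta,g$ in $(x,y,u)$ are bounded by $L$ and
are $L$-Lipschitz in $(x,y,u)$.
\item[(H.3)] We have $g_y\ge0$. The functions $g(t,s,x,y,u)$ and
$g(0,s,x,y,u)+\kappa|u|^2$ are concave in $(y,u)$.
\end{itemize}
The letter $C$ denotes constants which depend only on these bounds, $T$,
$\mathbb U$, the dimensions and the order of the moment considered.

For $s>t$, let $D_tX(s)$ solve
\begin{equation}\label{DX}
\begin{split}
D_tX(s)={}&\sigma(s,t,X(t))+\int_t^s b_x(s,r,X(r))D_tX(r)dr\\
&+\int_t^s\sigma_x(s,r,X(r))D_tX(r)\big(dB(r)+v(r)dr\big)\\
&+\int_t^s\!\int_{\R_0}\theta_x(s,r,X(r),e)D_tX(r)\tilde N(dr,de).
\end{split}
\end{equation}
This is the equation of the Malliavin derivative of $X$ with $v$ held fixed. No
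differentiability of the control is involved.

Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $0$. Put
\[
G(s,x,y,c)=\int_{[0,s)}\lambda(t)g(t,s,x,y,c)\mu(dt),\qquad
\Phi(x)=\int_{[0,T]}\lambda(t)\eta(t,x)\mu(dt),
\]
and define the \emph{Hamiltonian} by
\[
\cH(s,x,y,c)=G(s,x,y,c)+p(s)\rho(s,x)c .
\]
The \emph{adjoint processes} $\lambda$ and $p$ solve the linear equations
\begin{align}
\lambda(0)&=1,\qquad \lambda(s)=G_y(s,X(s),Y(s),u(s)),\quad s>0,\label{lam}\\
p(t)&=\E_t\Big[\Phi_x(X(T))D_tX(T)
+\int_t^T\cH_x(s,X(s),Y(s),u(s))D_tX(s)ds\Big].\label{p}
\end{align}
For given $u$, equations \eqref{Y}, \eqref{lam} and \eqref{p} are solved in this
order by iteration. The square integrable solutions are unique, and Lemma
\ref{fw}(i) gives
\begin{equation}\label{bounds}
0\le\lambda(t)\le Le^{Lt}\quad(t>0),\qquad |p(t)|\le C\bar k(t).
\end{equation}
The process $\cH_u$ is the gradient of $J$; see Remark \ref{grad}. The
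\emph{maximum condition} is
\begin{equation}\label{max}
\mathrm{gap}(t):=\max_{c\in\mathbb U}\cH(t,X(t),Y(t),c)-\cH(t,X(t),Y(t),u(t))=0
\quad dt\times P\text{-a.e.}
\end{equation}
We call $\Gamma(u):=\E\int_0^T\mathrm{gap}(t)dt$ the \emph{Hamiltonian gap} of
$u$.

\begin{theorem}\label{main}
Assume (H.1)--(H.3), and let $T>0$ be arbitrary. There is a unique optimal
control $\hat u\in\mathcal U$, and for all $u\in\mathcal U$
\begin{equation}\label{ineq}
C^{-1}\Gamma(u)\le J(\hat u)-J(u)\le C\,\Gamma(u),\qquad
\E\int_0^T|u-\hat u|^2dt\le C\,\Gamma(u).
\end{equation}
In particular, the maximum condition is necessary and sufficient for optimality,
and the coupled system \eqref{X}--\eqref{p}, \eqref{max}, with
$v=\rho(\cdot,X)u$, has exactly one solution.
\end{theorem}

The proof takes up the rest of this section.

\subsection{Auxiliary systems}

A control can be implemented by moving the paths of $X$ or by changing the
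measure. We allow both at once. A \emph{shift} is a predictable process $v$ with
$|v|\le M:=1+\sup|\rho(s,x)c|$. We write $X^v$ for the corresponding solution of
\eqref{X}. For bounded predictable $w$, let $P^w$ be the Girsanov measure under
which $B^w=B-\int_0^\cdot w\,ds$ is a Brownian motion.

Let $0\le r<T$. An \emph{$r$-system} $S$ consists of a shift $v$, a control $u$
on $(r,T]$, and predictable \emph{initial weights} $\lambda(t)$, $0\le t\le r$,
which satisfy $\lambda(0)=1$ and the first bound in \eqref{bounds}. We put
\[
X=X^v,\qquad w=(\rho(\cdot,X)u-v)1_{(r,T]},\qquad Q=P^w .
\]
We define $Y,p$ on $[r,T)$ and $\lambda$ on $(r,T]$ by \eqref{Y}--\eqref{p},
with $\E^Q_t$ in place of $\E_t$. The bounds \eqref{bounds} remain true. After
time $r$ we have $dB+v\,ds=dB^w+\rho u\,ds$, so under $Q$ the state is
controlled by $u$. The original problem corresponds to the $0$-systems with
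$w=0$. For $t\le r$ put
\[
V(t)=\E^Q_r\Big[\eta(t,X(T))+\int_r^Tg(t,s,X,Y,u)ds\Big],\qquad
\cJ(S)=\E\int_{[0,r]}\lambda V\,d\mu .
\]

The random variable
\[
R=\Phi(X(T))+\int_r^T\{G(s,X,Y,u)-\lambda(s)Y(s)\}ds
\]
has moments of all orders. Let $z$ be the integrand of $dB^w$ in its martingale
representation under $Q$, and let $\cH^z$ be $\cH$ with $z$ in place of $p$. We
call $S$ \emph{calibrated} if, on $(r,T]$, condition \eqref{max} holds and
$z=p$. For $r'>r$, every $r$-system restricts to an $r'$-system with the same
$Y,\lambda,p,z$ after $r'$. Restriction therefore preserves calibration.

\begin{lemma}\label{id}
For any two $r$-systems $S$ and $S'$,
\begin{equation}\label{star}
\begin{split}
\E\int_{[0,r]}\lambda(V'-V)d\mu
=\E^{Q'}\Big[&\Phi(X'(T))-\Phi(X(T))-\int_r^Tz(v'-v)ds\\
&+\int_r^T\{\cH^z(s,X',Y',u')-\cH^z(s,X,Y,u)-\lambda(Y'-Y)\}ds\Big],
\end{split}
\end{equation}
where $\lambda,\Phi,z,\cH^z$ are those of $S$. If the initial weights agree, the
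left side is $\cJ(S')-\cJ(S)$.
\end{lemma}

\begin{proof}
By the Fubini theorem,
\[
\E^{Q'}\Big[\Phi(X'(T))+\int_r^T\{G(s,X',Y',u')-\lambda Y'\}ds\Big]
=\E\int_{[0,r]}\lambda V'd\mu .
\]
Indeed, for $t>r$ the coefficient of $\lambda(t)$ has zero conditional mean
given $\cF_t$, by the equation for $Y'$. Taking $S'=S$ gives
$\E^Q[R]=\cJ(S)$. Since $dB^w=dB^{w'}+(w'-w)ds$ and $Q=Q'=P$ on $\cF_r$, the
representation of $R$ gives
\[
\cJ(S)=\E^{Q'}\Big[R-\int_r^Tz(w'-w)ds\Big].
\]
Subtract the two identities and insert the definitions of $w$ and $w'$.
\end{proof}

We record two consequences. First, if $u(s)$ maximises $\cH^z(s,X,Y,\cdot)$,
then (H.3) and \eqref{lam} give, for all $y\in\R$ and $c\in\mathbb U$,
\begin{equation}\label{conc}
\cH^z(s,X,y,c)-\cH^z(s,X,Y,u)-\lambda(s)(y-Y(s))\le-\kappa|c-u(s)|^2 .
\end{equation}

Second, let $S'$ have the same initial weights as $S$, the shift $v+\eps\dot v$
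and the control $u+\eps\dot u$, where $\dot v,\dot u$ are bounded and vanish on
$[0,r]$. By Lemma \ref{fw}(iv), $X'-X=\eps\dot X+O(\eps^2)$ in every $L^q$,
where $\dot X(s)=\int_0^sD_tX(s)\dot v(t)dt$. Thus the density process of $Q'$
with respect to $Q$ is $1+O(\eps)$, and $Y'-Y=O(\eps)$ by Gronwall's inequality,
again in every $L^q$. Since $\cH^z_y=\lambda$, Taylor's formula in \eqref{star}
yields
\begin{equation}\label{var}
\cJ(S')-\cJ(S)
=\eps\,\E^Q\int_r^T\{\cH^z_u\dot u+(\tilde z-z)\dot v\}dt+O(\eps^2),
\end{equation}
where
$\tilde z(t)=\E^Q_t[\Phi_x(X(T))D_tX(T)+\int_t^T\cH^z_x(s)D_tX(s)ds]$.

\begin{remark}\label{grad}
In the original problem $w=w'=0$, and the terms containing $z$ in \eqref{star}
cancel. The derivative of $J$ in the direction $\dot u$ is then
$\E[\Phi_x\dot X(T)+\int_0^T(G_x\dot X+G_u\dot u)ds]$, where $\dot X$ is as
above with $\dot v=\rho\dot u+\rho_xu\dot X$. By \eqref{p} we have
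$\E\int_0^Tp\dot v\,dt=\E[\Phi_x\dot X(T)+\int_0^T\cH_x\dot Xds]$, so this
derivative equals $\E\int_0^T\cH_u\dot u\,dt$. Hence \eqref{max} is exactly the
first order condition for $J$, whichever form of the adjoint equations is used
to compute it.
\end{remark}

The map $\cT^v$ adds $\int_0^\cdot v\,ds$ to the Brownian path; see the
Appendix. By the \emph{data up to $r$} we mean the initial weights and the
restriction of the shift to $[0,r]$.

\begin{proposition}\label{cal}
Given data up to $r$, there is a calibrated $r$-system $S_0$ with these data and
with zero shift after $r$. If $v$ is any shift extending the data, then
$S_0\circ\cT^{v1_{(r,T]}}$ is a calibrated $r$-system with shift $v$ and value
$\cJ(S_0)$. No $r$-system with these data has a larger value.
\end{proposition}

\begin{proof}
\emph{Step 1.} Keep the shift equal to zero after $r$. Then $X$ is fixed and
$\cJ$ is a function of $u$. Let $u^1,u^2$ be controls, with utilities $Y^1,Y^2$
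and density processes $\mathcal E^1,\mathcal E^2$. Put
\[
\mathcal E=\tfrac12(\mathcal E^1+\mathcal E^2),\quad
a=\frac{\mathcal E^1}{2\mathcal E},\quad
u=au^1+(1-a)u^2,\quad \bar Y=aY^1+(1-a)Y^2 .
\]
Then $u$ is a control, and its density process is $\mathcal E$. Write the
equations for $\mathcal E^iY^i$ under $P$ and average them. Concavity of $g$
gives
\[
\bar Y(t)\le\E^Q_t\Big[\eta(t,X(T))+\int_t^Tg(t,s,X,\bar Y,u)ds\Big].
\]
As $0\le g_y\le L$, we get $\bar Y(t)-Y(t)\le L\,\E^Q_t\int_t^T(\bar Y-Y)^+ds$,
and hence $\bar Y\le Y$. The same computation for $V$, with strong concavity at
$t=0$, gives
\[
\cJ(u)\ge\tfrac12(\cJ(u^1)+\cJ(u^2))
+\kappa\,\E\int_r^T\mathcal E a(1-a)|u^1-u^2|^2ds .
\]
The reciprocal of $\mathcal Ea(1-a)$ is $2/\mathcal E^1+2/\mathcal E^2$, whose
expectation is at most $C$. By the Cauchy--Schwarz inequality a maximising
sequence is therefore Cauchy in $L^1(dt\times P)$. Being bounded, it converges
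in $L^2(dt\times Q)$, where $Q$ is the measure of the limit. By Lemma
\ref{cont} below, which does not use this proposition, the limit is a maximiser.
Let $S_0$ be its system. By \eqref{var} with $\dot v=0$ and concavity, its
control maximises $\cH^z$ a.e.

\emph{Step 2.} By \eqref{tr1} and \eqref{tr2}, composing all processes of $S_0$,
including $z$, with $\cT^{v1_{(r,T]}}$ gives an $r$-system $S$ with shift $v$.
Its control still maximises $\cH^z$. Since $\cF_r$-measurable variables are
unchanged, $\cJ(S)=\cJ(S_0)$. If $S'$ has the same shift and initial weights as
$S$, then $X'=X$, and \eqref{star} and \eqref{conc} give $\cJ(S')\le\cJ(S)$.
Thus $S_0$ is optimal among all $r$-systems with the given data, whatever their
shift after $r$.

\emph{Step 3.} We may therefore apply \eqref{var} at $S_0$ with $\dot u=0$ and
arbitrary bounded $\dot v$. This gives $z=\tilde z$. So $z$ is a square
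integrable solution of the linear equation for $p$, and $z=p$. Hence $S_0$ and
all its transforms are calibrated.
\end{proof}

We next compare two $r$-systems $S^1,S^2$. Write $\Delta$ for differences,
$\E^i=\E^{Q^i}$, and
\[
\eps(t)^2=\E\int_0^t(|\Delta v|^2+|\Delta\lambda|^2)ds,\qquad
\eps=\eps(r),\qquad d_i^2=\E^i\int_r^T|\Delta u|^2ds .
\]

\begin{lemma}\label{cont}
Suppose that $v^1=v^2$ on $(r,T]$, and let $\|\cdot\|$ be the norm of
$L^2(Q^1)$. For $t\le r\le s<T$,
\[
\|\Delta Y(s)\|+\|\Delta V(t)\|+\Big(\int_0^T\|\Delta\lambda(s')\|^2ds'\Big)^{1/2}
+\frac{\|\Delta p(s)\|}{\bar k(s)}\le C(d_1+\eps).
\]
\end{lemma}

\begin{proof}
Write $|F|_{s,q}=(\E_s|F|^q)^{1/q}$. Lemma \ref{fw}(iii) gives
$\|\Delta X(s)\|\le C\eps$, so
$\E^1\int_r^T|\Delta w|^2ds\le C(d_1+\eps)^2$. By \eqref{hell}, if $\bar F$ is
$\cF_s$-measurable and $|F-\bar F|_{s,4}\le a$ for a constant $a$, then
\begin{equation}\label{chg}
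\|(\E^1_s-\E^2_s)F\|\le Ca(d_1+\eps).
\end{equation}

This applies with $a=C$ to
$F=\eta(t,X^2(T))+\int_s^Tg(t,s',X^2,Y^2,u^2)ds'$, for any $t\le s$. Indeed,
take the $\cF_s$-measurable path $\bar X$ of Lemma \ref{fw}(ii). Let $\bar Y$
solve \eqref{Y} on $[s,T]$ along $\bar X$, with a constant control; it is also
$\cF_s$-measurable. Gronwall's inequality bounds all conditional moments of
$Y^2-\bar Y$ given $\cF_s$ by constants. So we can form $\bar F$ from $\bar X$,
$\bar Y$ and the constant control.

We split differences as
$\E^1_sF^1-\E^2_sF^2=\E^1_s[F^1-F^2]+(\E^1_s-\E^2_s)F^2$. This gives
\[
\|\Delta Y(s)\|\le C(d_1+\eps)+C\int_s^T\|\Delta Y(s')\|ds'.
\]
The bound for $\Delta Y$ follows, and then the bound for $\Delta V$ by the same
splitting. The bound for $\Delta\lambda$ follows from
\begin{equation}\label{dlam}
|\Delta\lambda(s)|\le C\Big(|\Delta X(s)|+|\Delta Y(s)|+|\Delta u(s)|
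+\int_0^s|\Delta\lambda|dt\Big),\qquad s>r .
\end{equation}

Finally, $|\cH_x(s)|\le C\bar k(s)$. By Lemma \ref{fw}(i), the bracket in
\eqref{p} at time $s$ satisfies \eqref{chg} with $a=C\bar k(s)$. Also
\[
|\Delta\cH_x|\le C\bar k\Big(|\Delta X|+|\Delta Y|+|\Delta u|
+\int_0^T|\Delta\lambda|dt\Big)+C|\Delta p|,
\]
and $\|\Delta\Phi_x\|\le C(d_1+\eps)$. The conditional Cauchy--Schwarz
inequality and Lemma \ref{fw}(i),(iii) now give
\begin{align*}
\|\Delta p(s)\|\le{}& C\bar k(s)(d_1+\eps)\\
&+C\int_s^Tk(s'-s)\big\{\bar k(s')(d_1+\eps+\|\Delta u(s')\|)
+\|\Delta p(s')\|\big\}ds'.
\end{align*}
Since $\int_s^Tk(s'-s)^2\bar k(s')^2ds'\le C\bar k(s)^2$, the Cauchy--Schwarz
inequality and the singular Gronwall inequality finish the proof.
\end{proof}

The next lemma holds however long the interval $(r,T]$ is.

\begin{lemma}\label{stab}
If $v^1=v^2$ on $(r,T]$ and both systems are calibrated, then
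$d_1+d_2\le C\eps$. Consequently
$\E|\Delta Y(r)|^2+\E|\Delta p(r)|^2\le C\bar k(r)^2\eps(r)^2$.
\end{lemma}

\begin{proof}
For $\{i,j\}=\{1,2\}$ put
\[
A^i=\Phi^i(X^2(T))-\Phi^i(X^1(T))
+\int_r^T\{\cH^i(s,X^2,Y^j,u^j)-\cH^i(s,X^1,Y^j,u^j)\}ds .
\]
Apply \eqref{star} to $(S^1,S^2)$ and to $(S^2,S^1)$, use $z^i=p^i$ and
\eqref{conc}, and add. We obtain
\[
\kappa(d_1^2+d_2^2)\le\E\int_0^r\Delta\lambda\,\Delta V\,dt
+(\E^2-\E^1)A^1+\E^1[A^1-A^2].
\]
We claim that each term on the right is at most $C\eps(d_1+\eps)$. For the first
term this is Lemma \ref{cont}.

For the second, $|A^1|\le C(|\Delta X(T)|+\int_r^T\bar k|\Delta X|ds)$, so
$\E^1|A^1|^2+\E^2|A^1|^2\le C\eps^2$. The measures agree on $\cF_r$, and the
claim follows from \eqref{hell} and the Cauchy--Schwarz inequality.

For the third, integrate the $x$-derivatives along the segment from $X^1$ to
$X^2$. This gives
\begin{align*}
|A^1-A^2|\le{}&C\Big(|\Delta X(T)|+\int_r^T|\Delta X|ds\Big)
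\int_0^T|\Delta\lambda|dt\\
&+C\int_r^T(|\Delta Y|+\bar k|\Delta u|+|\Delta p|)|\Delta X|ds,
\end{align*}
and Lemma \ref{cont} applies again. Hence $d_1+d_2\le C\eps$. The last assertion
is Lemma \ref{cont} with $s=r$.
\end{proof}

We also need a pointwise bound, valid for arbitrary shifts. Put
\[
\chi(t)=\sup_{c\in\mathbb U}|\cH^1_u(t,X^1,Y^1,c)-\cH^2_u(t,X^2,Y^2,c)|.
\]
By strong concavity, the maximisers of the two Hamiltonians differ by at most
$\chi/(2\kappa)$, and $u^1$ is within $(\mathrm{gap}^1/\kappa)^{1/2}$ of the
first one. So if $S^2$ satisfies \eqref{max}, then by (H.2) and \eqref{dlam}, for
a.e.\ $t>r$,
\begin{equation}\label{pt}
|\Delta u|^2+|\Delta\lambda|^2+\chi^2\le
C\Big(\mathrm{gap}^1+\bar k^2|\Delta X|^2+|\Delta Y|^2+|\Delta p|^2
+\int_0^t|\Delta\lambda|^2ds\Big).
\end{equation}
The term $\mathrm{gap}^1$ is not needed in the bound for $\chi^2$.

\subsection{Existence and a necessary maximum principle}

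Let $S_0$ be the system of Proposition \ref{cal} for $r=0$, and let $u_0$ be its
control. For two shifts $v^1,v^2$ put $S^i=S_0\circ\cT^{v^i}$. The variables
$Y^i(t)$, $p^i(t)$ and $\lambda^i|_{[0,t]}$ do not change if $v^i$ is replaced
by $v^i1_{[0,t]}$. We may therefore estimate them by Lemma \ref{stab} with
$r=t$. With \eqref{pt} and Lemma \ref{fw}(iii) this gives
\begin{equation}\label{lip}
\E|\Delta u(t)|^2+\E|\Delta\lambda(t)|^2\le C\bar k(t)^2\eps(t)^2
\quad\text{for a.e. }t .
\end{equation}
Define $\mathcal A(v)=\rho(\cdot,X^v)\,(u_0\circ\cT^v)$. Since $\bar k^2$ is
integrable, Gronwall's inequality removes $\Delta\lambda$ from the right side of
\eqref{lip}, and
\begin{equation}\label{lip2}
\E|\Delta u(t)|^2+\E|\mathcal A(v^1)(t)-\mathcal A(v^2)(t)|^2
\le C\bar k(t)^2\,\E\int_0^t|\Delta v|^2ds .
\end{equation}
Thus a power of $\mathcal A$ is a contraction of the set of shifts in
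$L^2(dt\times P)$. Let $\hat v$ be the fixed point of $\mathcal A$, and put
$\hat u=u_0\circ\cT^{\hat v}$. The system $S_0\circ\cT^{\hat v}$ has $w=0$, so
it is the system of the control $\hat u\in\mathcal U$. By Proposition \ref{cal},
$\hat u$ is optimal, $J(\hat u)=\cJ(S_0)$ and $\Gamma(\hat u)=0$.

Now fix any $u\in\mathcal U$. Let $S$ be its system and $v=\rho(\cdot,X)u$ its
shift. Let $S^0=S_0\circ\cT^v$, which has the same state $X$, and put
$m_0=\E\int_0^T|u-u^0|^2dt$. We claim that
\begin{equation}\label{two}
\kappa m_0\le J(\hat u)-J(u),\qquad |J(\hat u)-J(u)-\Gamma(u)|\le Cm_0 .
\end{equation}
By \eqref{star},
\[
J(\hat u)-J(u)
=\E\int_0^T\{\cH^0(t,X,Y^0,u^0)-\cH^0(t,X,Y,u)-\lambda^0(Y^0-Y)\}dt ,
\]
so \eqref{conc} gives the first claim. Put $h=\cH(t,X,Y,\cdot)$ and
$h^0=\cH^0(t,X,Y^0,\cdot)$. Lemma \ref{cont}, with $Q^1=P$ and $\eps=0$, shows
that $\E\int_0^T(|Y-Y^0|^2+\chi^2)dt\le Cm_0$. By Taylor's formula in $y$, the
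last display therefore differs from $\E\int_0^T\{h^0(u^0)-h^0(u)\}dt$ by at most
$Cm_0$. Moreover, for $c\in\mathbb U$,
\[
|h(c)-h(u)-h^0(c)+h^0(u)|\le\chi|c-u|,\qquad
h^0(c)\le h^0(u^0)-\kappa|c-u^0|^2 .
\]
Hence $\max h-h(u)$ differs from $h^0(u^0)-h^0(u)$ by at most
$C(\chi^2+|u-u^0|^2)$. This proves \eqref{two}. In particular
$\Gamma(u)\le C(J(\hat u)-J(u))$, which is the first inequality in
\eqref{ineq}.

\subsection{A sufficient maximum principle}

We keep this notation and prove that $m_0\le C\,\Gamma(u)$. Take a partition
$0=t_0<\dots<t_l=T$ and put $\omega=\max_j\int_{t_j}^{t_{j+1}}\bar k^2dt$. For
$j<l$, let $S^j$ be the calibrated $t_j$-system of Proposition \ref{cal} whose
shift is $v$ and whose initial weights are those of $S$ on $[0,t_j]$. All these
systems have the state $X$. Put $m_l=0$ and
\[
m_j=\E\int_{t_j}^T|u-u^j|^2dt,\qquad
f_j=\E\int_{t_j}^{t_{j+1}}(|u-u^j|^2+|\lambda-\lambda^j|^2)dt .
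\]

First compare $S$ with $S^j$. Lemma \ref{cont}, with $Q^1=P$ and $\eps=0$, and
\eqref{pt} give
\[
f_j\le C\,\Gamma(u)+C\omega\,m_j .
\]

Next, if $j+1<l$, compare $S^j$ with $S^{j+1}$. After $t_{j+1}$ both are
calibrated, and they have the same shift. So Lemma \ref{stab} and \eqref{pt}
give \eqref{lip} for a.e.\ $t>t_{j+1}$. For this pair $\eps(t_{j+1})^2\le f_j$.
By Gronwall's inequality,
\[
\E\int_{t_{j+1}}^T|u^j-u^{j+1}|^2dt\le Cf_j .
\]

The two estimates give
\[
m_j\le2m_{j+1}+Cf_j\le2m_{j+1}+C\,\Gamma(u)+C\omega\,m_j ,
\]
with $C$ independent of the partition. Choose the partition so that
$C\omega\le\frac12$. Then $m_j\le4m_{j+1}+2C\,\Gamma(u)$, and backward induction
gives $m_0\le C\,\Gamma(u)$. By \eqref{two},
$J(\hat u)-J(u)\le C\,\Gamma(u)$.

Finally, $v-\mathcal A(v)=\rho(\cdot,X)(u-u^0)$ and $\hat v=\mathcal A(\hat v)$.
By \eqref{lip2} and Gronwall's inequality,
$\E\int_0^T|v-\hat v|^2dt\le Cm_0$. By \eqref{lip2} again,
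$\E\int_0^T|u^0-\hat u|^2dt\le Cm_0$. This proves the last inequality in
\eqref{ineq}. Any optimal control has $\Gamma=0$ and so equals $\hat u$. Theorem
\ref{main} is proved. \hfill$\square$

\section{Existence and uniqueness for coupled FBSVE}

The same method solves systems which do not come from an optimisation problem.
Consider \eqref{X} together with
\begin{equation}\label{cpl}
\begin{split}
v(t)&=h(t,X(t),Y(t)),\\
Y(t)&=\eta(t,X(T))+\int_t^Tg(t,s,X(s),Y(s),Z(t,s),K(t,s,\cdot))ds\\
&\qquad-\int_t^TZ(t,s)dB(s)-\int_t^T\!\int_{\R_0}K(t,s,e)\tilde N(ds,de),
\end{split}
\end{equation}
where $Y$ may now be vector valued.

\begin{theorem}\label{wp}
Assume (H.1). Let $h,\eta,g$ be deterministic and Borel measurable. Suppose that
they are uniformly Lipschitz in all arguments except $t,s$, with the norm of
$L^2(\nu)$ for $K$, and that $h$, $\eta$ and $g(t,s,x,0,0,0)$ are bounded. Then
for every $T>0$ the system \eqref{X}, \eqref{cpl} has a unique adapted solution
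with $\sup_t\E|X(t)|^2<\infty$ and $(Y,Z,K)$ square integrable.
\end{theorem}

\begin{proof}
Take $M=\sup|h|$ in the definition of shifts. For a shift $v$ and a bounded
predictable process $y$, put $w=h(\cdot,X^v,y)-v$. Let $(Y,Z,K)$ solve the
backward equation in \eqref{cpl} with $X^v$ for $X$, with $y(s)$ for $Y(s)$ in
the generator, and with $B^w$ for $B$.

For fixed $t$, this is a Lipschitz BSDE under each measure $P^{w'}$ with
$|w'|\le2M$. The standard conditional estimate gives
\begin{equation}\label{apr}
|Y(t)|^2\le C_0\Big(1+\E^w_t\int_t^T|y|^2ds\Big).
\end{equation}
So $y\mapsto Y$ preserves the set
$\mathcal K=\{y:|y(t)|^2\le C_0e^{C_0(T-t)}\}$. For $y\in\mathcal K$ the same
estimate gives $\E^{w'}_\tau\int_\tau^T|Z(t,s)|^2ds\le C$ for all stopping times
$\tau\ge t$. By the energy inequality,
$\E^{w'}_t(\int_t^T|Z(t,s)|^2ds)^2\le C$.

Now let $v=v'$ on $(r,T]$, let $y,y'\in\mathcal K$, and put
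$\Xi=|\Delta X(T)|^2+\int_r^T|\Delta X|^2ds$. After $r$ we have
$|\Delta w|\le C(|\Delta X|+|\Delta y|)$. Write both BSDE under $P^w$. For
$t\ge r$,
\[
|\Delta Y(t)|^2\le C\,\E^w_t\Big[|\Delta X(T)|^2
+\Big(\int_t^T(1+|Z'(t,s)|)(|\Delta X|+|\Delta y|)ds\Big)^2\Big].
\]
The Cauchy--Schwarz inequality, in $s$ and then in $\omega$, gives
\begin{equation}\label{four}
|\Delta Y(t)|^4\le C\,\E^w_t\Big[\Xi^2+\int_t^T|\Delta y|^4ds\Big].
\end{equation}

With $v=v'$, this shows that a power of $y\mapsto Y$ is a contraction of
$\mathcal K$ in the supremum norm. Let $Y^v$ be the fixed point. By \eqref{tr1}
and uniqueness, $Y^v=Y^0\circ\cT^v$. Thus $Y^v(r)$ depends only on
$v1_{[0,r]}$.

Given arbitrary shifts $v,v'$, we may therefore set both equal to zero after $r$
when we estimate $Y^v(r)-Y^{v'}(r)$. Apply \eqref{four} to the two fixed points,
take $\E^w_r$, and use Gronwall's inequality. We get
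$|Y^v(r)-Y^{v'}(r)|^2\le C(\E^w_r\Xi^2)^{1/2}$. By Minkowski's inequality and
Lemma \ref{fw}(iii),
\[
\E|Y^v(r)-Y^{v'}(r)|^2+\E|X^v(r)-X^{v'}(r)|^2\le C\,\E\int_0^r|v-v'|^2ds .
\]
So $v\mapsto h(\cdot,X^v,Y^v)$ has a unique fixed point. It has $w=0$ and hence
gives a solution.

Conversely, any solution satisfies \eqref{apr} with $y=Y$ and $w=0$. Iterating
this inequality shows that $Y\in\mathcal K$. Hence $Y=Y^v$ for
$v=h(\cdot,X,Y)$, and $v$ is the fixed point just found. The processes $Z$ and
$K$ are then determined by their BSDE.
\end{proof}

\section{Necessity of the assumptions}

\subsection{Control and noise must have the same memory}

Let $a$ and $\sigma$ be real kernels which are $C^1$ on $\{0\le s<t\le T\}$ and
bounded by $Lk(t-s)$. Let $B$ be one-dimensional, and consider
\begin{equation}\label{lin}
X(t)=\int_0^ta(t,s)u(s)ds+\int_0^t\sigma(t,s)dB(s).
\end{equation}
By a \emph{test problem} we mean the maximisation of
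\[
J(u)=\E\Big[\eta(A_1,A_2)-\int_0^T(f_1u+f_2u^2)ds\Big],\qquad
A_i=\int_0^T\psi_i(t)X(t)dt .
\]
Here $\mathbb U$ is a compact interval, $\psi_1,\psi_2$ are smooth, $\eta$ is
smooth with bounded first and second derivatives, and $f_1,f_2$ are bounded
Borel functions of time with $\inf f_2>0$. Put
\[
a_i(s)=\int_s^T\psi_i(t)a(t,s)dt,\quad
\sigma_i(s)=\int_s^T\psi_i(t)\sigma(t,s)dt,\quad
M_i(t)=\int_0^t\sigma_i\,dB .
\]
Then $A_i=\int_0^Ta_iu\,ds+M_i(T)$. The maximum condition reads
$u=\mathcal B(u)$, where $\mathcal B(u)(t)$ maximises
$c\mapsto(\Pi_u(t)-f_1(t))c-f_2(t)c^2$ over $\mathbb U$ and
\[
\Pi_u(t)=\sum_{i=1}^2a_i(t)\E_t[\partial_i\eta(A_1,A_2)] .
\]

\begin{theorem}\label{conv}
Suppose that, for some $s_0\in[0,T)$, the functions $a(\cdot,s_0)$ and
$\sigma(\cdot,s_0)$ are linearly independent on $(s_0,T)$. Then there is a test
problem with two controls $u_*,u^*$ which satisfy the maximum condition and have
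$J(u^*)<J(u_*)$.
\end{theorem}

\begin{proof}
The idea is that the noise can push $A_1$ far down only after it has made $A_2$
large in modulus. We choose the reward so that this confirms, rather than
upsets, a bad plan.

\emph{Step 1: the problem.} Let $\eps=1/100$. By linear independence we can
choose $\psi_i\in C_c^\infty(s_0,T)$ with
\[
(a_1,\sigma_1)(s_0)=(1,0),\qquad (a_2,\sigma_2)(s_0)=(\eps,1).
\]
These four functions are $C^1$ near $s_0$. Choose $I=(s_0,s_1]$ so short that on
$I$ we have $|a_1-1|\le\eps$, $0\le a_2\le2\eps$ and $\sigma_2>0$, and
$\sigma_1/\sigma_2$ has total variation at most $\eps$.

Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,0.8]$ and $\Psi'=1$
on $[0.9,\infty)$. For a large number $R$ put
\[
\mathbb U=[0,R/|I|],\qquad \eta(A_1,A_2)=R\,\Psi(\Sigma),\qquad
\Sigma=\frac{A_1+\sqrt{1+A_2^2}}{R}.
\]
On $I$ take $f_1=\frac12$ and $f_2=|I|/(20R)$. Off $I$ take $f_2=1$ and a
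constant $f_1>\sup(|a_1|+|a_2|)$. Then $\mathcal B(u)=0$ off $I$. On $I$,
$\mathcal B(u)$ is a nondecreasing Lipschitz function of
\[
\Pi_u(t)=\E_t\Big[\Psi'(\Sigma)
\Big(a_1(t)+a_2(t)\frac{A_2}{\sqrt{1+A_2^2}}\Big)\Big],
\]
and it equals $R/|I|$ when $\Pi_u\ge0.6$.

\emph{Step 2: monotonicity.} Consider controls which vanish off $I$. Since
$a_1\ge a_2\ge0$ on $I$, both $\Sigma$ and $A_2$ are nondecreasing in $u$. Both
factors in $\Pi_u$ are thus nonnegative and nondecreasing in $u$, so
$\mathcal B$ preserves order. If $u\le\mathcal B(u)$, the iterates
$\mathcal B^j(u)$ increase. By dominated convergence their limit is a fixed
point.

Let $u_*$ be the limit obtained from $u=0$. As $\eta$ is convex,
$J(\mathcal B(u))\ge J(u)$ for every $u$. Hence $J(u_*)\ge J(0)\ge0$.

\emph{Step 3: a second fixed point.} Let $\tau$ be the first time in $I$ at
which $|M_2(t)-M_2(s_0)|=2R$, and let $\tau=s_1$ if there is none. Put
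\[
\Omega_0=\Big\{\max_i|M_i(s_0)|\le\eps R\Big\},\qquad
\Omega_1=\Big\{\max_i|M_i(T)-M_i(\tau)|\le\eps R\Big\},
\]
and $\underline u=R|I|^{-1}1_{\Omega_0}1_{(s_0,\tau]}$. For large $R$,
Chebyshev's inequality gives $P(\Omega_1|\cF_\tau)\ge0.9$. On $I$ we have
$dM_1=(\sigma_1/\sigma_2)dM_2$. Integration by parts gives
$|M_1(\tau)-M_1(s_0)|\le4\eps R$. Thus $|M_1(T)|\le6\eps R$ on
$\Omega_0\cap\Omega_1$.

Use the control $\underline u$. On $\Omega_0\cap\Omega_1$ there are two cases.
If $\tau=s_1$, then $A_1\ge(1-7\eps)R$. If $\tau<s_1$, then
$|A_2|\ge(2-4\eps)R$ and $A_1\ge-6\eps R$. In both cases $\Sigma\ge0.9$. Hence
\[
\Pi_{\underline u}(t)\ge0.9(1-3\eps)>0.6
\quad\text{on }\Omega_0\cap\{s_0<t\le\tau\}.
\]
So $\underline u\le\mathcal B(\underline u)$, and there is a fixed point
$u^*\ge\underline u$. Since $\Psi(x)\le(x-0.8)^+$,
\[
J(u^*)\le(0.2+3\eps)R+1+\E|M_1(T)|+\E|M_2(T)|
-\tfrac12R\,P(\Omega_0\cap\{\tau=s_1\}).
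\]
The last probability tends to $1$ as $R\to\infty$. Thus $J(u^*)<0$ for large
$R$.
\end{proof}

\begin{corollary}\label{dich}
Suppose either that $a,\sigma$ are $C^1$ up to the diagonal and
$\sigma(s,s)\ne0$ on $[0,T]$, or that $a=(t-s)^{-\gamma_1}$ and
$\sigma=(t-s)^{-\gamma_2}$ with $\gamma_1,\gamma_2<\frac12$. The following are
equivalent:
\begin{itemize}
\item[(i)] $a(t,s)=\sigma(t,s)\rho(s)$ for some function $\rho$.
\item[(ii)] In every test problem the maximum condition implies optimality.
\item[(iii)] In every test problem exactly one control satisfies the maximum
condition.
\end{itemize}
\end{corollary}

\begin{proof}
If (i) holds, then $\rho$ is bounded. Adjoin $\int_0^t\psi_iX\,ds$, $i=1,2$, to
the state. Then $\Pi_u=p\rho$, and Theorem \ref{main} gives (ii) and (iii). If
(i) fails, Theorem \ref{conv} applies, because no $\sigma(\cdot,s)$ vanishes
identically.
\end{proof}

With $Y=\Pi_u$, the equation $u=\mathcal B(u)$ is a coupled FBSVE with bounded
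Lipschitz coupling and terminal data. So the uniqueness in Theorem \ref{wp} also
fails when the coupling has a kernel $a$ as in Theorem \ref{conv}.

\subsection{The remaining assumptions}

In the following examples $\mathbb U=[-1,1]$, $\rho=1$ and $\xi=b=\theta=0$.

\begin{example}[Concavity in the utility]
Let $T=2$, $\sigma=1_{\{s>1\}}$ and $\eta(t,x)=x1_{\{t>0\}}$. Let $g=0$ for
$t>0$ and $g(0,s,x,y,u)=\phi(y)1_{\{s\le1\}}-u^2/2$. Here $\phi$ is smooth and
nondecreasing, equals $0$ on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$.
For $u=0$ we get $\lambda=0$ on $(0,T]$ and $p=0$, so \eqref{max} holds. But
$J(0)=0<\frac12=J(1_{(1,2]})$.
\end{example}

\begin{example}[Full information]
Let $T=1$, $\sigma=1$ and $J(u)=-\E[2\cos X(1)+\frac12\int_0^1u^2dt]$, and allow
only deterministic controls. The control $u=0$ maximises the expected
Hamiltonian. For constant controls $J(c)=-2e^{-1/2}\cos c-c^2/2$, which has a
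strict local minimum at $0$.
\end{example}

\begin{example}[Strong concavity in the control]
Sufficiency fails for $\kappa=0$. Let $T=2$. For $j\ge1$ put
$I_j=(1-\frac1j,1-\frac1{j+1}]$ and
\[
\zeta_j=\frac{\pi}{|I_j|}\int_{I_j}(dB+u\,ds),\qquad
n_j=\frac{\eps_{j-1}}{\eps_j}\exp\Big(\frac{\pi^2}{2|I_{j+1}|}\Big),\qquad
\vartheta_j=n_j\zeta_j+\zeta_{j+1},
\]
where $\eps_j=e^{-j^3}$. Let $a_j=\pi n_j/|I_{j+1}|=e^{O(j^2)}$. There is a
kernel with $|\sigma|\le1$, vanishing for $s>1$, such that
$X(t)=\vartheta_j/a_j$ for $t\in1+I_j$.

Take $g(0,s,x)=\pm\eps_j|I_j|^{-1}\sin(a_jx)$ for $s\in1+I_j$, with one sign for
all $j$. Take $g=0$ otherwise, and $\eta=0$. Every $x$-derivative of $g$ is
bounded, and $J(u)=\pm\E\sum_j\eps_j\sin\vartheta_j$. We have $p(t)=0$ for
$t>1$. For $t\in I_j$, with $\cos\vartheta_0:=0$,
\[
p(t)=\pm\pi|I_j|^{-1}
\E_t[\eps_jn_j\cos\vartheta_j+\eps_{j-1}\cos\vartheta_{j-1}].
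\]
Let $u=0$ on $I_1$ and $u=u_{j+1}$ on $I_{j+1}$, where $u_{j+1}$ is known at the
end of $I_j$. At that time the bracket has conditional mean
\[
\eps_{j-1}\{\cos(n_j\zeta_j+\pi u_{j+1})+\cos\vartheta_{j-1}\}.
\]
Choose the $u_{j+1}\in[-1,1]$ successively so that this vanishes. Then $p=0$,
and \eqref{max} holds for both signs. The function $c\mapsto J(c1_{I_1})$ is a
nonzero multiple of $\sin(\pi n_1c)$, so $J$ is not constant. Hence, for at
least one sign, $u$ is not optimal.
\end{example}

\section{Application: optimal consumption with S-shaped bequest utility}

We return to \eqref{cash}--\eqref{util}, with $c(t)\in[c_0,c_1]$ and
$0<c_0<c_1$. Assume that $\alpha\ge0$ is bounded, $|\pi(t,s,e)|\le\ell(e)$, and
$\beta\neq0$ is constant. Let $\delta$ be positive and continuous. Let $\phi$
and $\varphi$ have bounded Lipschitz derivatives, with $\phi$ concave and
nondecreasing and $\varphi'>0$. For instance $\varphi=\arctan$ is allowed.
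Define $\mathcal R$ and $\Lambda$ by
\[
\mathcal R(s,t)=1+\int_t^s\alpha(s,r)\mathcal R(r,t)dr,\qquad
\Lambda(s)=\delta(s)+\int_0^s\delta(s-t)\phi'(Y(t))\Lambda(t)dt .
\]

\begin{theorem}
Under these assumptions there is, for every $T>0$, exactly one consumption rate
which satisfies
\begin{equation}\label{euler}
c(t)=c_0\vee\Big(c_1\wedge
\frac{\Lambda(t)}{\mathcal R(T,t)\,\E_t[\Lambda(T)\varphi'(X(T))]}\Big)
\quad dt\times P\text{-a.e.},
\end{equation}
and it is the optimal one.
\end{theorem}

\begin{proof}
Assumptions (H.1)--(H.3) hold with $\sigma=\beta$ and $\rho=-1/\beta$. We find
$D_tX(s)=\beta\mathcal R(s,t)$, $\lambda=\phi'(Y)\Lambda$ on $(0,T]$, and
\[
\cH(t,x,y,c)=\Lambda(t)\{\ln c+\phi(y)\}
-c\,\mathcal R(T,t)\E_t[\Lambda(T)\varphi'(X(T))].
\]
So \eqref{euler} is the maximum condition, and Theorem \ref{main} applies.
\end{proof}

\section{Appendix}

\subsection{Changes of measure and shifts of the noise}

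Let $w,w'$ be predictable and bounded by $2M$, and write $\E^w_t$ for
conditional expectation under $P^w$. Under $P^w$, the pair $(B^w,N)$ has the law
that $(B,N)$ has under $P$. The pair $(B^w,\tilde N)$ has the martingale
representation property in $\{\cF_t\}$; see \cite[Section III.5]{JS}.

The conditional densities and their reciprocals have bounded conditional moments
of all orders. With $|F|_{t,q}=(\E_t|F|^q)^{1/q}$ we thus have
$\E^w_t|F|^q\le C|F|_{t,2q}^q$, and likewise with $P$ and $P^w$ interchanged.
Moreover,
\begin{equation}\label{hell}
|\E^w_tF-\E^{w'}_tF|^2\le\big(\E^w_t|F|^2+\E^{w'}_t|F|^2\big)\,
\E^w_t\int_t^T|w-w'|^2ds .
\end{equation}
To see this, let $\mathcal E,\mathcal E'$ be the conditional densities. Write
$\mathcal E-\mathcal E'$ as
$(\sqrt{\mathcal E}-\sqrt{\mathcal E'})(\sqrt{\mathcal E}+\sqrt{\mathcal E'})$
and use the Cauchy--Schwarz inequality. The quantity
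$\E_t(\sqrt{\mathcal E}-\sqrt{\mathcal E'})^2$ is at most the relative entropy,
which equals $\frac12\E^w_t\int_t^T|w-w'|^2ds$.

For a shift $v$, let $\cT^v(B,N)=(B+\int_0^\cdot v\,ds,N)$. Under $P^{-v}$ this
map has law $P$. So $F\circ\cT^v$ is well defined up to null sets, and has
moments of all orders if $F$ has. If $F$ is $\cF_t$-measurable, then so is
$F\circ\cT^v$, and it depends only on $v1_{[0,t]}$. Approximation by simple
integrands gives
\begin{equation}\label{tr1}
\Big(\int f\,dB^w+\iint f'\,d\tilde N\Big)\circ\cT^v
=\int(f\circ\cT^v)\,dB^{w\circ\cT^v-v}+\iint(f'\circ\cT^v)\,d\tilde N .
\end{equation}
If $F$ has moments of all orders, we apply this to its martingale representation
under $P^w$ and get
\begin{equation}\label{tr2}
(\E^w_tF)\circ\cT^v=\E^{w\circ\cT^v-v}_t[F\circ\cT^v].
\end{equation}
The map $\cT^v$ need not be invertible. If $v_0$ vanishes after $r$ and $v_1$
vanishes up to $r$, then \eqref{tr1} and uniqueness give
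$X^{v_0}\circ\cT^{v_1}=X^{v_0+v_1}$. The same holds for the solutions of
\eqref{DX}.

\subsection{Estimates for the forward equation}

For $j=1,2$ the convolution $k^j*k^j$ is at most $Ck^j$ on $(0,T]$. We use the
singular Gronwall inequality \cite[Lemma 7.1.1]{He}, in either direction of
time: if $f,f_0\ge0$ are integrable and $f\le f_0+Ck^j*f$, then
$f\le f_0+C'k^j*f_0$. Under (H.1), Picard iteration solves \eqref{X} and
\eqref{DX} uniquely, and $\sup_t\E|X^v(t)|^q\le C$ for all $q$.

\begin{lemma}\label{fw}
Assume (H.1). Let $q\ge2$, let $v,v'$ be shifts, and let $r\le t<s\le T$.
\begin{itemize}
\item[(i)] $|D_tX^v(s)|_{t,q}\le Ck(s-t)$.
\item[(ii)] There is an $\cF_t$-measurable path $\bar X$ on $[t,T]$ with
$|X^v(s)-\bar X(s)|_{t,q}\le C$.
\item[(iii)] Put $\eps^2=\E\int_0^r|v-v'|^2ds$. Then
$\E|\Delta X(r)|^2\le C\eps^2$. If $v=v'$ on $(r,T]$, then
\[
\E|\Delta X(s)|_{r,q}^2\le C\eps^2,\qquad
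\E|\Delta D_tX(s)|^2_{r,q}\le Ck(s-t)^2\eps^2 .
\]
\item[(iv)] If $\dot v$ is bounded and predictable, then as $\eps\to0$,
\[
X^{v+\eps\dot v}(s)=X^v(s)+\eps\int_0^sD_tX^v(s)\dot v(t)dt+O(\eps^2)
\]
in $L^q$, uniformly in $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a $dt'$- or $dB(t')$-integral over $(t,s]$ whose integrand is bounded
by $k(s-t')|f(t')|$. By the conditional Burkholder and Minkowski inequalities,
its squared $|\cdot|_{r,q}$-norm is at most
$C\int_t^sk(s-t')^2|f(t')|^2_{r,q}dt'$. For an $\tilde N$-integral with
integrand bounded by $\ell(e)|f(t')|$, the $q$-th power of this norm is at most
$C\int_t^s|f(t')|_{r,q}^qdt'$. In case (a) of (H.1) we apply Gronwall's
inequality to squared norms. In that case no jump term occurs in \eqref{DX} or
in differences of solutions. In case (b) we apply it to $q$-th powers. This
proves (i).

For (ii), let $\bar X$ solve \eqref{X} with $\sigma$ and $\theta$ replaced by
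zero for integration times after $t$. The omitted integrals have
$|\cdot|_{t,q}$-norm at most $C$, because $\sigma$ and $\theta$ are bounded in
$x$. Gronwall's inequality gives the claim.

For (iii), note that $\E(\int_0^rk(s-t')|v-v'|dt')^2\le C\eps^2$ for $s\geq r$,
and similarly at earlier times. The $L^2$ estimate gives
$\sup_{t'\le r}\E|\Delta X(t')|^2\le C\eps^2$. Let $\zeta(s)$ be the
contribution to $\Delta X(s)$ of the integrals over $[0,r]$. It is
$\cF_r$-measurable, and $\sup_s\E|\zeta(s)|^2\le C\eps^2$. In case (a), using (i)
and H\"older's inequality,
\begin{align*}
|\Delta X(s)|^2_{r,q}&\le C|\zeta(s)|^2
+C\int_r^sk(s-t')^2|\Delta X(t')|^2_{r,q}dt',\\
|\Delta D_tX(s)|^2_{r,q}&\le Ck(s-t)^2|\Delta X(t)|^2_{r,q}\\
&\quad+C\int_t^sk(s-t')^2\big\{|\Delta D_tX(t')|^2_{r,q}
+k(t'-t)^2|\Delta X(t')|^2_{r,2q}\big\}dt'.
\end{align*}
Take expectations and apply Gronwall's inequality. In case (b), the stochastic
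Fubini theorem shows that $\zeta$ is absolutely continuous, with
$\E\int_r^T|\zeta'|^2ds\le C\eps^2$. Hence
$\E\sup_s|\zeta(s)|^2\le C\eps^2$. The corresponding inequalities for $q$-th
powers bound both conditional norms by $C\sup_s|\zeta(s)|$.

For (iv), the same estimates give $X^{v+\eps\dot v}-X^v=O(\eps)$ in $L^{2q}$. By
the stochastic Fubini theorem, $\int_0^sD_tX^v(s)\dot v(t)dt$ solves the
linearisation of \eqref{X}. The remainder solves the same linear equation with a
free term of order $\eps^2$ in $L^q$, since $b_x,\sigma_x,\theta_x$ are
Lipschitz.
\end{proof}

\end{document}
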